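\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\WGap}{\mathrm{WGap}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\TSD}{\textsf{TSD}}
\newcommand{\LSD}{\textsf{LSD}}

\title{Beyond Weak Optimality:\\ Minimax Rates for Learning Stochastically Non-Dominated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

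\begin{document}
\maketitle

\begin{abstract}
Stochastic dominance compares models through the whole distribution of their outcomes, and the natural goal of learning is a model that no other model dominates. The guarantee of \citet{cen} for this task has two limitations: {\bf i)} it only excludes competitors that are better by $\epsilon$ at \emph{every} threshold, a test that the worst model in a class can pass; and {\bf ii)} it uses $\widetilde{\mathcal O}(\epsilon^{-4})$ samples and comes with no lower bound.

We require instead that no dominating competitor be better by more than $\epsilon$ at \emph{any} threshold. For concave outcomes and every order $k\ge2$, we show that the dimension-free sample complexity of this stronger goal is $\Theta(\epsilon^{-2-1/(k-1)})$, with no logarithmic loss. For second-order dominance this is $\Theta(\epsilon^{-3})$. The rate is attained by a single-loop stochastic gradient method that draws thresholds from the outcomes of its own current model. If the output must also dominate an initial model up to a tolerance $\beta$, the complexity grows by a factor of order exactly $\beta^{-2}$.
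\end{abstract}

\section{Introduction}

A model with a random outcome is usually judged by one number, such as its expected loss. When its users disagree about risk, no single number suits them all. They can still agree that the model should not be wasteful: there should be no alternative that is at least as good for every risk-averse user and clearly better for some. Two applications illustrate this requirement.

\begin{itemize}
\item \textit{Supervised learning.} A predictor is wasteful if its moderate errors can be reduced at no cost in large errors. This remains so when the largest errors come from label noise and cannot be reduced at all.
\item \textit{Portfolio optimization.} An allocation is wasteful if another one has no larger expected shortfall below any target return, and a clearly smaller one below some target.
\end{itemize}

\subsection{Learning Non-Dominated Models}

\paragraph{Stochastic dominance.} Stochastic dominance (SD) formalizes such unanimous comparisons by ordering the $k$th distribution functions of two outcomes at all thresholds. \citet{cen} made it a learning criterion. For $k=2$ and concave outcomes, their main theorem says that their algorithm \LSD\ returns a model that no competitor beats by more than $\epsilon$ at all thresholds of an interval simultaneously. It takes $\widetilde{\mathcal O}(\epsilon^{-2})$ iterations, each with $\widetilde{\mathcal O}(\epsilon^{-2})$ fresh samples.

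\paragraph{Challenges.} That guarantee is a form of \emph{weak} Pareto optimality. One threshold at which nothing can be improved makes it true of every model. There are two obstacles to proving non-dominance itself.
\begin{itemize}
\item A competitor may concentrate its whole advantage in a narrow, unknown range of thresholds. A utility function chosen in advance gives such a range little weight.
\item Statistical error can be amplified. A competitor may trade a small advantage at all thresholds for a much larger advantage at a few.
\end{itemize}
We therefore ask:
\begin{center}
\textit{How many samples does it take to learn a model that no dominating competitor improves anywhere by $\epsilon$?}
\end{center}

\subsection{Our contribution}

We answer this question up to constant factors for every order $k\ge2$. The error measure is the \emph{dominance gap}, the largest improvement at any threshold offered by a dominating model. It is at least as large as the \emph{weak gap} that \citet{cen} control.

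\begin{itemize}
\item We give an algorithm, \textbf{T}hreshold sampling for \textbf{S}tochastic \textbf{D}ominance (\TSD), that reaches dominance gap $\epsilon$ with $\mathcal O(\epsilon^{-2-1/(k-1)})$ samples and gradient evaluations. At $k=2$ it thus obtains a stronger conclusion than \LSD\ from $\mathcal O(\epsilon^{-3})$ samples in place of $\widetilde{\mathcal O}(\epsilon^{-4})$.
\item We prove a matching lower bound for all learners. It holds even when the outcome is affine in the parameter.
\item We determine the price of staying as good as an initial model. Allowing a violation $\beta$ multiplies the sample complexity by $\Theta(\beta^{-2})$. With $\beta=0$, no dimension-free guarantee is possible.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
 & Guarantee & Samples, $k=2$ & Samples, $k\ge2$\\
\midrule
\citet{cen} & weak gap $\le\epsilon$ & $\widetilde{\mathcal O}(\epsilon^{-4})$ & \\
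This paper & dominance gap $\le\epsilon$ & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-2-1/(k-1)})$\\
This paper & dominance gap $\le\epsilon$, violation $\le\beta$ & $\Theta(\beta^{-2}\epsilon^{-3})$ & $\Theta(\beta^{-2}\epsilon^{-2-1/(k-1)})$\\
\bottomrule
\end{tabular}
\caption{Dimension-free sample complexity at a fixed confidence level.}
\end{table}

Section~\ref{sec:setting} defines the two gaps. Section~\ref{sec:alg} presents the algorithm and both theorems, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\paragraph{Notation.} We write $(x)_+=\max\{x,0\}$, and $\wedge,\vee$ for minimum and maximum. The point of $[0,1]$ nearest to $x$ is $[x]$, the point mass at $\tau$ is $\dirac_\tau$, and $\Pi_{\mathcal K}$ is Euclidean projection onto $\mathcal K$. We abbreviate $\EE[Z\mathbf 1_A]$ to $\EE[Z;A]$. Throughout, $k\ge2$ is an integer and $s=k-1$.

\subsection{Related works}

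\paragraph{Optimization and learning with SD.} The closest work is \citet{cen}, whose setting we adopt. They state their theorem for $k=2$ and remark that it extends to higher orders. Optimization under dominance constraints goes back to \citet{dr}. \citet{dai} analyze a mini-batch method for it, and \citet{lpk} reduce higher-order constraints to finitely many. Recent statistical work certifies or tests dominance between two given distributions \citep{light,arnold}. To our knowledge, no earlier work gives the sample complexity of learning a model with a small dominance gap.

\paragraph{Measures of efficiency.} Our criterion has classical roots. In vector optimization, the weak gap corresponds to the $\epsilon$-solutions of \citet{loridan}, and the dominance gap to the approximately efficient points of \citet{tanaka} in the uniform norm. \citet{kuosmanen} and \citet{kopa} measure the inefficiency of a portfolio, in a finite scenario model, by the improvement that dominating portfolios offer.

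\paragraph{Mean-risk models.} The consistency of the mean-Gini model with second-order dominance is due to \citet{yitzhaki}; see also \citet{or}. For $k=2$ our basic method minimizes an expected loss plus a truncated mean-Gini functional. What we add is a sharp inequality that turns approximate optimality for this sum into a uniform bound over thresholds.

\paragraph{Stochastic approximation.} We use the standard analysis of projected stochastic gradients for minimization and saddle points \citep{zinkevich,njls}. For $k\ge3$ we borrow an idea from performative prediction \citep{perdomo,dx}: a sampling law may depend on the iterate if curvature outweighs this dependence. Here the dependence is introduced deliberately, and the curvature is in the outcome rather than the parameter. Our handling of the initial model follows the augmented Chebyshev scalarization of \citet{steuer}.

\section{Measuring Non-Dominance}\label{sec:setting}

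This section recalls the criterion of \citet{cen}, strengthens it, and states our assumptions.

\paragraph{Stochastic dominance.} The $k$th distribution function of a random variable $X$ is $F^k_X(\eta)=\frac1{s!}\EE[(\eta-X)_+^s]$. As in \citet{cen}, outcomes are compared on an interval $[a,b]$ through
\[
\Omega_k(X,Y)=\max_{\eta\in[a,b]}\big[F_X^k(\eta)-F_Y^k(\eta)\big].
\]
Rescaling the outcomes multiplies $\Omega_k$ by a constant, so we take $b-a=1$. A model $\theta\in\Theta$ has outcome $X_\theta=x_\theta(\xi)$, where $\xi$ follows an unknown distribution $\mathcal D$ from which we can sample. We say that $\theta$ \emph{dominates} $\theta'$ if $\Omega_k(X_\theta,X_{\theta'})\le0$.

\paragraph{Two notions of optimality.} The weak gap and the dominance gap of $\htheta\in\Theta$ are
\begin{align*}
\WGap_k(\htheta)&=\sup_{\theta\in\Theta}\big\{-\Omega_k(X_\theta,X_{\htheta})\big\}
=\sup_{\theta\in\Theta}\ \min_{\eta\in[a,b]}\big[F^k_{X_{\htheta}}(\eta)-F^k_{X_\theta}(\eta)\big],\\
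\Gap_k(\htheta)&=\sup_{\theta\text{ dominates }\htheta}\ \max_{\eta\in[a,b]}\big[F^k_{X_{\htheta}}(\eta)-F^k_{X_\theta}(\eta)\big].
\end{align*}
The conclusion of the main theorem of \citet{cen} is $\WGap_2(\htheta)\le\epsilon$. The dominance gap vanishes exactly when $\htheta$ is a maximal element for dominance on $[a,b]$.

The dominance gap also has a meaning in terms of the utilities $x\mapsto-\frac1{s!}\int(\eta-x)_+^s\dd\mu(\eta)$, where $\mu$ is a probability measure on $[a,b]$. The bound $\Gap_k(\htheta)\le\epsilon$ says that a change of model which lowers none of these expected utilities raises none by more than $\epsilon$. The following comparison is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:compare}
For every $\htheta\in\Theta$ we have $0\le\WGap_k(\htheta)\le\Gap_k(\htheta)$. There is a one-dimensional affine problem on which $\WGap_2$ vanishes identically and \LSD\ returns a model with $\Gap_2=1$.
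\end{proposition}

\paragraph{The learning problem.} We work under the following conditions.

\begin{assumption}\label{ass}
The set $\Theta\subset\RR^d$ is convex and compact, with diameter at most $R$. For every $\xi$, the map $\theta\mapsto x_\theta(\xi)$ is concave and has a measurable supergradient $\partial x_\theta(\xi)$, which satisfies $(b-x_\theta(\xi))^{k-2}\|\partial x_\theta(\xi)\|_2\le G$ whenever $x_\theta(\xi)<b$. Finally, $F^k_{X_\theta}(b)\le C$ for all $\theta\in\Theta$.
\end{assumption}

For $k=2$ these are the concavity, gradient and distribution-function conditions of \citet{cen}, with the gradient bound stated per sample. The constant $R$ makes explicit the distance to a comparator, which their $\widetilde{\mathcal O}$ notation absorbs. Outcomes may be unbounded and may have atoms.

\section{\TSD: Threshold Sampling for Learning with SD}\label{sec:alg}

We now build a first-order method that controls the dominance gap, and then show that its rate is optimal.

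\subsection{Stochastic Gradient with Sampled Thresholds}

It is convenient to use the shortfall $u_\theta(\xi)=(b-x_\theta(\xi))_+$. It is convex in $\theta$, with subgradient $\partial u_\theta=-\mathbf 1\{x_\theta<b\}\partial x_\theta$. For $\tau\in[0,1]$ and a random variable $U\ge0$, let
\[
\psi_\tau(u)=(u-\tau)_+^s,\qquad S_U(\tau)=\EE\,\psi_\tau(U).
\]
Write $U_\theta=u_\theta(\xi)$ and $S_\theta=S_{U_\theta}$. Then $S_\theta(\tau)$ is convex in $\theta$, and
\begin{equation}\label{eq:SF}
S_\theta(\tau)=s!\,F^k_{X_\theta}(b-\tau)\in[0,s!\,C].
\end{equation}
For $s\ge2$, $\psi'_\tau$ is the derivative of $\psi_\tau$. For $s=1$ we use the subgradient $\psi_\tau'(u)=\mathbf 1\{u>\tau\}+\frac12\mathbf 1\{u=\tau\}$.

\paragraph{The limit of a fixed utility.} One could fix a probability measure $\mu$ and minimize $\int S_\theta\dd\mu$. Take $k=2$ and an integer $m\ge1$. Some open subinterval of $[0,1]$ of length $1/m$ has $\mu$-mass at most $1/m$. Let $c$ be its midpoint, and let $U_\theta=c\pm\theta/(2m)$ with a fair sign and $\theta\in[0,1]$. Then $S_1-S_0$ is a tent of height $1/(4m)$ over this interval. So $\theta=1$ is $1/(4m^2)$-optimal for $\mu$, yet it has dominance gap $1/(4m)$. The usual optimization accuracy $T^{-1/2}$ therefore certifies a gap of order only $T^{-1/4}$.

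\paragraph{Threshold sampling.} The tent in this example can be narrow and tall only because the outcome has a lot of probability in a short interval. This suggests placing thresholds where the outcomes of the current model fall. Given a freshly sampled shortfall $u$, put $\bar u=u\wedge1$ and draw a threshold from a law $Q(u)$. For $k=2$, let
\[
Q(u)=\tfrac14\big(\dirac_0+\dirac_1+\mathrm{Unif}[0,1]+\dirac_{\bar u}\big).
\]
For $k\ge3$ we smooth the sampled threshold at a bandwidth $h\in(0,1]$. With $\chi\sim\mathrm{Unif}[-1,1]$, let
\begin{align*}
Q(u)&=(\tfrac34-\gamma)\,\dirac_0+\tfrac14\,\mathrm{Law}(\chi^4)+\gamma P(u),\\
P(u)&=(1-\bar u^{s/2})\,\dirac_0+\bar u^{s/2}\,\mathrm{Law}\big([\bar u^{1/4}+h\chi]^4\big),
\end{align*}
where $\gamma=1/(4s^3M)$ and $M=\sqrt{1+s!\,C}$. The mass at $0$ supplies curvature through $\psi_0(u)=u^s$. For $s\ge3$ this curvature vanishes at $u=0$, which the weight $\bar u^{s/2}$ and the fourth powers compensate for.

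\paragraph{Final algorithm.} Algorithm~\ref{alg} uses $Q$ with probability $\omega$, and the basic method has $\omega=1$. When $\omega<1$, the remaining thresholds come from a law $\lambda_t$ that learns where the iterates are worse than the initial model $\theta_0$. This law lives on the grid $\{0,1/K,\dots,1\}$ with $K=\lceil\sqrt T\rceil$. We store it through its tail probabilities $q_{t,i}=\lambda_t([i/K,1])$, so that
\[
q_t\in\mathcal K=\{q\in\RR^K:1\ge q_1\ge\dots\ge q_K\ge0\}.
\]
For a function $f$ on $[0,1]$, define $\nabla_K f\in\RR^K$ by $(\nabla_K f)_i=K\big(f(\frac iK)-f(\frac{i-1}K)\big)$. Finally, let $L=s(1+sGR)$.

\begin{algorithm}[h]
\caption{Threshold sampling for Stochastic Dominance (\TSD)}\label{alg}
\textbf{Input:} initial model $\theta_0\in\Theta$, horizon $T$, weight $\omega\in(0,1]$, bandwidth $h$.\\
Set $\theta_1=\theta_0$ and $q_1=0$.\\
\For{$t=1,\dots,T$}{
Draw independent $\xi_t,\xi_t'\sim\mathcal D$.\\
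Draw $\tau_t\sim\omega\,Q(u_{\theta_t}(\xi_t'))+(1-\omega)\lambda_t$.\\
Set $g_t=\psi'_{\tau_t}(u_{\theta_t}(\xi_t))\,\partial u_{\theta_t}(\xi_t)$ and $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\frac{R}{sG\sqrt T}\,g_t\big)$.\\
Set $f_t(\tau)=\psi_\tau(u_{\theta_t}(\xi_t))-\psi_\tau(u_{\theta_0}(\xi_t))$ and $q_{t+1}=\Pi_{\mathcal K}\big(q_t+\frac1{L\sqrt T}\nabla_Kf_t\big)$.
}
\textbf{Return} $\htheta=\frac1T\sum_{t=1}^T\theta_t$.
\end{algorithm}

\subsection{Theoretical Analysis}

Our main theorem bounds both gaps, and the violation of the initial model, for a single run.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $\delta\in(0,1)$ and $\omega\in(0,1]$, and let Assumption~\ref{ass} hold. Suppose that $T$ is large enough that
\[
\alpha:=15L\sqrt{\frac{\log(6/\delta)}{T}}\le\omega,
\]
and set $h=(\alpha/\omega)^{1/(2k-1)}$. Algorithm~\ref{alg} uses $2T$ samples, and with probability at least $1-\delta$ its output satisfies
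\[
\Gap_k(\htheta)\le c_\star\Big(\frac\alpha\omega\Big)^{\frac{2k-2}{2k-1}},\qquad
\WGap_k(\htheta)\le\alpha,\qquad
\Omega_k(X_{\htheta},X_{\theta_0})\le\alpha+2C\omega .
\]
Here $c_\star=8$ for $k=2$, and $c_\star=c(k)\sqrt{1+C}$ for $k\ge3$, where $c(k)$ depends only on $k$.
\end{theorem}

We draw three consequences for $\epsilon,\beta\in(0,1]$, treating $k,R,G,C$ as constants.
\begin{itemize}
\item With $\omega=1$, dominance gap $\epsilon$ takes $T=\mathcal O(\epsilon^{-2-1/(k-1)}\log(6/\delta))$ iterations of two samples each.
\item With $\omega=\beta/(1+2C)$, we also get $\Omega_k(X_{\htheta},X_{\theta_0})\le\beta$, and $T$ grows by a factor $\mathcal O(\beta^{-2})$.
\item With $\omega=1$, the conclusion of \citet{cen} already holds for $T=\mathcal O(\epsilon^{-2}\log(6/\delta))$, so their iteration bound is retained. This part alone is elementary, since stochastic gradient descent on any fixed utility achieves it. The substance of the theorem is the bound on $\Gap_k$.
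\end{itemize}

The proof, in Appendix~\ref{app:main}, is easiest to describe for $k=2$ and $\omega=1$. Suppose that a dominating competitor gains $\epsilon$ at some threshold. Convexity forces it to gain $\epsilon/2$ on an interval whose length times its outcome probability is at least of order $\epsilon$. One of these two factors is then at least of order $\sqrt\epsilon$. The algorithm weights thresholds by both length and probability, so $\epsilon^{3/2}\lesssim T^{-1/2}$.

The first two rates above cannot be improved. In the next statement, a \emph{problem} consists of a set $\Theta$, a point $\theta_0\in\Theta$, an outcome map that is affine in $\theta$, and a finite family of distributions, each satisfying Assumption~\ref{ass}. A \emph{learner} is any randomized map from $n$ independent samples $\xi_1,\dots,\xi_n$ to a model $\htheta\in\Theta$. It may depend on the problem.

\begin{theorem}\label{thm:lower}
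For each $k\ge2$ there are positive constants $c,R,G,C$, depending only on $k$, such that the following hold for all $n\ge1$ and $\beta\in[0,1]$.
\begin{itemize}
\item[(a)] There is a problem on which every learner, under some distribution of the family, satisfies with probability at least $1-e^{-n/6}$
\[
\Gap_k(\htheta)\ge c\,n^{-\frac{k-1}{2k-1}}.
\]
\item[(b)] There is a problem on which every learner, under some distribution of the family, satisfies with probability at least $1-e^{-n/6}$
\[
\Omega_k(X_{\htheta},X_{\theta_0})>\beta\qquad\text{or}\qquad \Gap_k(\htheta)\ge c\,(1+n\beta^2)^{-\frac{k-1}{2k-1}}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The problems have dimension $\mathcal O(n)$, so Theorem~\ref{thm:main} is optimal among bounds that do not depend on $d$. The case $\beta=0$ bears on the design of \LSD, which moves only to models that dominate the current one. On the problem in (b), any method whose output dominates its initial model is left with a constant dominance gap.

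\subsection{Practical Implementation}

With $\omega=1$ the update of $q_t$ can be dropped. An iteration then costs two outcome evaluations, one supergradient and one projection, with no sorting and no inner loop. For $k=2$, neither $h$ nor $C$ is needed to run this version. With $\omega<1$, the projection onto $\mathcal K$ is an isotonic regression followed by clipping, which adds $\mathcal O(\sqrt T)$ arithmetic operations per iteration.

\section{Conclusion}\label{sec:conclusion}

We have determined the dimension-free sample complexity of learning a non-dominated model at every order $k\ge2$, with and without an initial model to be respected. Sampling thresholds from the model's own outcomes attains the optimal rate. Like the theorem of \citet{cen}, our results need concave outcomes and a data distribution that does not depend on the model, so they do not cover policy optimization. We also leave open the optimal rate in a fixed dimension and the empirical performance of the method.

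\appendix

\section{Proof of Proposition~\ref{prop:compare}}\label{app:prop}

Taking $\theta=\htheta$ shows that both gaps are nonnegative. If $\min_\eta[F^k_{X_{\htheta}}(\eta)-F^k_{X_\theta}(\eta)]>0$, then $\theta$ dominates $\htheta$, and this minimum is at most the corresponding maximum. Hence $\WGap_k\le\Gap_k$.

For the example, take $\Theta=[a,b]$, $x_\theta\equiv\theta$ and $\theta_0=a$. Then $F^2_{X_\theta}(a)=0$ for every $\theta$. So $\Omega_2\ge0$ for every pair of models, and $\WGap_2\equiv0$. The algorithm \LSD\ accepts a new model only when the empirical value of $\Omega_2$, which is exact here, is at most $-\epsilon/2$. It therefore returns $a$. But $b$ dominates $a$, and $F^2_{X_a}(b)-F^2_{X_b}(b)=1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two lemmas. The first is the standard regret bound, in a form that is uniform over comparators. Uniformity matters because the set of models that dominate $\htheta$ is random.

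\begin{lemma}\label{lem:regret}
Let $\mathcal Z$ be a closed convex subset of a Euclidean space, with diameter at most $R_0$, and fix $z_1\in\mathcal Z$. Let $g_t$ be adapted to a filtration $(\mathcal F_t)$, with $\|g_t\|\le G_0$. Put $\bar g_t=\EE[g_t\mid\mathcal F_{t-1}]$ and $z_{t+1}=\Pi_{\mathcal Z}\big(z_t-\frac{R_0}{G_0\sqrt T}g_t\big)$. With probability at least $1-\delta/2$,
\[
\sup_{z\in\mathcal Z}\frac1T\sum_{t=1}^T\langle\bar g_t,z_t-z\rangle\le7G_0R_0\sqrt{\frac{\log(6/\delta)}T}.
\]
\end{lemma}

The second lemma is deterministic and is the core of the proof. For random variables $U,V\ge0$ on one probability space, with finite $s$th moments, define
\[
H_{U,V}(\tau)=\EE\big[\psi_\tau'(U)(U-V)\big],\qquad \mu_U=\EE\,Q(U).
\]
Convexity of $\psi_\tau$ gives
\begin{equation}\label{eq:H}
H_{U,V}\ge S_U-S_V\quad\text{on }[0,1].
\end{equation}
Given $\theta_1,\dots,\theta_T$, let
\[
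\mathcal E(\theta)=\frac1T\sum_{t=1}^T\int H_{U_{\theta_t},U_\theta}\dd\mu_{U_{\theta_t}} .
\]
Here $U_{\theta_t}$ and $U_\theta$ are functions of the same $\xi$, and the parameters are held fixed in all expectations.

\begin{lemma}\label{lem:cert}
Let $\theta_1,\dots,\theta_T,\theta\in\Theta$ be arbitrary. Put $\htheta=\frac1T\sum_t\theta_t$ and $D=S_{\htheta}-S_\theta$ on $[0,1]$.
\begin{itemize}
\item[(i)] We have $\min D\le\mathcal E(\theta)$.
\item[(ii)] Let $\Delta\in(0,1]$ and $h=\Delta^{1/(2s+1)}$. If $D\ge0$ and $\mathcal E(\theta)\le\Delta$, then $\max D\le c_\star\Delta^{2s/(2s+1)}$.
\end{itemize}
\end{lemma}

We now prove the theorem. Let $\mathcal F_t$ be generated by the first $t$ iterations, and write $\varrho=\sqrt{\log(6/\delta)/T}$.

\paragraph{Step 1: the model updates.} Assumption~\ref{ass} gives $\|g_t\|_2\le sG$. Since $\psi'_\tau\ge0$ and $u_\theta$ is convex in $\theta$, for every $\theta\in\Theta$,
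\[
\langle g_t,\theta_t-\theta\rangle\ge\psi'_{\tau_t}(u_{\theta_t}(\xi_t))\,\big(u_{\theta_t}(\xi_t)-u_\theta(\xi_t)\big).
\]
Given $\mathcal F_{t-1}$, the threshold $\tau_t$ is independent of $\xi_t$ and has law $\omega\mu_{U_{\theta_t}}+(1-\omega)\lambda_t$. Integrate over $(\tau_t,\xi_t)$, apply \eqref{eq:H} to the $\lambda_t$ part, and use Lemma~\ref{lem:regret}. With probability at least $1-\delta/2$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:primal}
\omega\,\mathcal E(\theta)+\frac{1-\omega}T\sum_t\int(S_{\theta_t}-S_\theta)\dd\lambda_t\le7sGR\varrho\le7L\varrho .
\end{equation}

\paragraph{Step 2: the threshold updates.} We first check that $f_t$ is $L$-Lipschitz. For $s=1$ it is $1$-Lipschitz. For $s\ge2$, write $u=u_{\theta_t}(\xi_t)$ and $v=u_{\theta_0}(\xi_t)$. Then
\[
|f_t'(\tau)|=s\big|(u-\tau)_+^{s-1}-(v-\tau)_+^{s-1}\big|\le s|u^{s-1}-v^{s-1}|\le s(1+|u^s-v^s|)\le L.
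\]
The first inequality uses convexity of $(\cdot)_+^{s-1}$. The second follows by splitting $\int_v^u(s-1)x^{s-2}\dd x$ at $x=1$. The third holds because $\theta\mapsto u_\theta^s$ has subgradients of norm at most $sG$.

Equip $\RR^K$ with the inner product $\langle q,q'\rangle=\frac1K\sum_iq_iq_i'$, which does not change $\Pi_{\mathcal K}$. Then $\mathcal K$ has diameter $1$ and $\|\nabla_Kf_t\|\le L$. A law $\lambda$ on the grid with tail vector $q$ satisfies $\int f\dd\lambda=f(0)+\langle\nabla_Kf,q\rangle$. Also $\EE[f_t\mid\mathcal F_{t-1}]=S_{\theta_t}-S_{\theta_0}$, which is again $L$-Lipschitz.

Apply Lemma~\ref{lem:regret} to the vectors $-\nabla_Kf_t$, and compare with the point masses on the grid. Passing from the grid to $[0,1]$ costs at most $L/K\le L\varrho$. So, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:dual}
\frac1T\sum_t\int(S_{\theta_t}-S_{\theta_0})\dd\lambda_t\ge\max_{[0,1]}\frac1T\sum_t(S_{\theta_t}-S_{\theta_0})-8L\varrho\ge\Gamma(\htheta)-8L\varrho .
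\end{equation}
Here $\Gamma(\theta)=\max_{[0,1]}(S_\theta-S_{\theta_0})$, and the last step uses convexity of $S_\theta$ in $\theta$.

\paragraph{Step 3: the three guarantees.} We have $\int(S_\theta-S_{\theta_0})\dd\lambda_t\le\Gamma(\theta)$. Combining this with \eqref{eq:primal} and \eqref{eq:dual} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\omega\,\mathcal E(\theta)+(1-\omega)\big[\Gamma(\htheta)-\Gamma(\theta)\big]\le\alpha\qquad\text{for all }\theta\in\Theta .
\end{equation}
We work on this event and convert from $S$ to $F^k$ by \eqref{eq:SF}.

If $\theta$ dominates $\htheta$, then $\Gamma(\theta)\le\Gamma(\htheta)$, so $\mathcal E(\theta)\le\alpha/\omega$. Lemma~\ref{lem:cert}(ii) with $\Delta=\alpha/\omega$ gives the bound on $\Gap_k$.

For arbitrary $\theta$, both $\mathcal E(\theta)$ and $\Gamma(\htheta)-\Gamma(\theta)$ are at least $\min(S_{\htheta}-S_\theta)$, the former by Lemma~\ref{lem:cert}(i). Hence this minimum is at most $\alpha$, which bounds $\WGap_k$.

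Finally, take $\theta=\theta_0$. We have $\Gamma(\theta_0)=0$ and $\Gamma(\htheta)\le s!\,C$, and Lemma~\ref{lem:cert}(i) gives $\mathcal E(\theta_0)\ge-s!\,C$. So \eqref{eq:master} yields $\Gamma(\htheta)\le\alpha+2\omega\,s!\,C$. Dividing by $s!$ proves the last bound. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}

Let $\eta=R_0/(G_0\sqrt T)$. Projections are nonexpansive, so for every $z\in\mathcal Z$,
\[
2\eta\langle g_t,z_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\eta^2G_0^2 .
\]
Summing gives $\sum_t\langle g_t,z_t-z\rangle\le G_0R_0\sqrt T$. The vectors $e_t=\bar g_t-g_t$ are martingale differences of norm at most $2G_0$, and
\[
\sum_t\langle e_t,z_t-z\rangle\le\sum_t\langle e_t,z_t-z_1\rangle+R_0\Big\|\sum_te_t\Big\| .
\]
The right side does not depend on $z$. By Azuma's inequality, its first term exceeds $2G_0R_0\sqrt{2T\log(6/\delta)}$ with probability at most $\delta/6$. By \citet[Theorem 3.5]{pinelis}, martingale differences of norm at most $B$ in a Hilbert space satisfy $\PP(\|\sum_{t\le T}e_t\|\ge x)\le2\exp(-x^2/(2TB^2))$. So the second term exceeds the same quantity with probability at most $\delta/3$. The claim follows from $1+4\sqrt2<7$ and $\log(6/\delta)>1$. \qed

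\subsection{Proof of Lemma~\ref{lem:cert} for $k=2$}

\paragraph{Step 1: a convex potential.} Recall that $\bar u=u\wedge1$, and define
\[
\phi(u,u')=\max\big\{u+(u'-1)_+,\ u'+(u-1)_+\big\}=(u-1)_++(u'-1)_++\bar u\vee\bar u' .
\]
This function is convex and nondecreasing in each argument. We claim that $\big(\psi'_{\bar u'}(u),\psi'_{\bar u}(u')\big)$ is a subgradient at $(u,u')$. By symmetry, assume $u\ge u'$, so that the first expression in the maximum is active.
\begin{itemize}
\item If $u=u'\le1$, the vector is $(\frac12,\frac12)$. It is the average of the subgradients $(1,0)$ and $(0,1)$ of the two active expressions.
\item Otherwise it is $(1,0)$, $(1,\frac12)$ or $(1,1)$, according as $u'<1$, $u'=1$ or $u'>1$. In each case it is a subgradient of the first expression.
\end{itemize}
Let $(U',V')$ be an independent copy of $(U,V)$, and put $\Phi(U)=\EE\,\phi(U,U')$. The subgradient inequality and symmetry give $\Phi(U)-\Phi(V)\le2\,\EE H_{U,V}(\bar U')$. Together with \eqref{eq:H} and the definition of $Q$, this yields
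\[
4\int H_{U,V}\dd\mu_U\ge\Psi(U)-\Psi(V),\qquad \Psi(U):=S_U(0)+S_U(1)+\int_0^1S_U(\tau)\dd\tau+\tfrac12\Phi(U).
\]
The map $\theta\mapsto\Psi(U_\theta)$ is convex. Averaging over $t$ therefore gives $4\mathcal E(\theta)\ge\Psi(U_{\htheta})-\Psi(U_\theta)$.

\paragraph{Step 2: an identity.} From now on $U=U_{\htheta}$ and $V=U_\theta$. For $\tau\in[0,1]$ we have $(u-\tau)_+=(u-1)_++\bar u\vee\tau-\tau$. Hence
\[
D(\tau)=\EE(U-1)_+-\EE(V-1)_++\EE[\bar U\vee\tau]-\EE[\bar V\vee\tau].
\]
Integrate this against the law of $\bar U$ and against the law of $\bar V$, and add. The mixed terms cancel, which leaves $\EE D(\bar U)+\EE D(\bar V)=\Phi(U)-\Phi(V)$. Thus
\begin{equation}\label{eq:k2}
D(0)+D(1)+\int_0^1D(\tau)\dd\tau+\tfrac12\EE D(\bar U)+\tfrac12\EE D(\bar V)\le4\mathcal E(\theta).
\end{equation}
The weights on the left sum to $4$, which proves (i).

\paragraph{Step 3: from averages to the maximum.} Assume the hypotheses of (ii), and let $\epsilon=D(\tau_*)=\max D$. If $\epsilon\le8\Delta$, we are done. Otherwise \eqref{eq:k2} gives $D(0),D(1)<\epsilon/2$. The connected component $I$ of $\{D>\epsilon/2\}$ that contains $\tau_*$ is then an open subinterval of $(0,1)$, with $D=\epsilon/2$ at both ends. By \eqref{eq:k2},
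\[
|I|\le8\Delta/\epsilon,\qquad\PP(V\in I)\le16\Delta/\epsilon .
\]
For a function $f$, let $f^I$ be the affine function that agrees with $f$ at the ends of $I$. Since $S_U$ is convex in $\tau$, we have $S_U\le S_U^I$ on $I$. For $f(\tau)=(v-\tau)_+$, the difference $f^I-f$ vanishes on $I$ if $v\notin I$, and is at most $|I|/4$ on $I$ if $v\in I$. Therefore
\[
\frac\epsilon2=(D-D^I)(\tau_*)\le(S_V^I-S_V)(\tau_*)\le\frac{|I|\,\PP(V\in I)}4\le\frac{32\Delta^2}{\epsilon^2}.
\]
So $\epsilon\le4\Delta^{2/3}$ in this case, and $\epsilon\le8\Delta^{2/3}$ in both cases. \qed

\subsection{Proof of Lemma~\ref{lem:cert} for $k\ge3$}

Now $s\ge2$. Define $\rho(U,V)=\EE[(U\vee V)^{s-2}(U-V)^2]$, with the convention $0^0=1$.

\paragraph{Step 1: curvature absorbs the change of threshold law.} We show that if $\EE U^s\le s!\,C$, then
\begin{equation}\label{eq:mono}
\int H_{U,V}\dd\mu_U\ge\int(S_U-S_V)\dd\mu_V+\tfrac14\rho(U,V).
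\end{equation}
Write $H=H_{U,V}$ and $\rho=\rho(U,V)$. For $u,v\ge0$,
\[
su^{s-1}(u-v)-(u^s-v^s)=(u-v)^2\sum_{j=0}^{s-2}(j+1)u^jv^{s-2-j}\ge(u\vee v)^{s-2}(u-v)^2 .
\]
Hence $H(0)\ge S_U(0)-S_V(0)+\rho$. Since $\mu_V(\{0\})\ge\frac12$, this and \eqref{eq:H} give
\begin{equation}\label{eq:curv}
\int H\dd\mu_V\ge\int(S_U-S_V)\dd\mu_V+\tfrac12\rho .
\end{equation}

It remains to compare $\mu_U$ with $\mu_V$. We have $\EE U^{s-2}\le1+\EE U^s\le M^2$. By Cauchy--Schwarz, $H$ is Lipschitz on $[0,1]$ with constant at most
\[
s(s-1)\,\EE\big[U^{s-2}|U-V|\big]\le s^2M\sqrt\rho=:\Lambda .
\]
Put $f=H-H(0)$, so that $f(0)=0$ and $|f|\le\Lambda$. With $p=\bar u^{1/4}$ we have $\int f\dd P(u)=p^{2s}\,\EE f([p+h\chi]^4)$. Let $p_0=\bar v^{1/4}$, and assume by symmetry that $p\ge p_0$. The map $x\mapsto[x]^4$ is $4$-Lipschitz, and $p^{2s}-p_0^{2s}\ge2sp_0^{2s-1}(p-p_0)\ge4p_0^{2s}(p-p_0)$. Therefore
\begin{align*}
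\Big|\int f\dd P(u)-\int f\dd P(v)\Big|&\le\Lambda(p^{2s}-p_0^{2s})+4\Lambda p_0^{2s}(p-p_0)\\
&\le2\Lambda\,|\bar u^{s/2}-\bar v^{s/2}|\le s\Lambda\,(u\vee v)^{s/2-1}|u-v| .
\end{align*}
Taking expectations and using Cauchy--Schwarz,
\[
\Big|\int H\dd\mu_U-\int H\dd\mu_V\Big|\le\gamma s\Lambda\sqrt\rho=\gamma s^3M\rho=\tfrac14\rho .
\]
Together with \eqref{eq:curv}, this proves \eqref{eq:mono}.

\paragraph{Step 2: averaging.} From now on $V=U_\theta$ and $U=u_{\theta_\iota}(\xi)$, where $\iota$ is uniform on $\{1,\dots,T\}$ and independent of $\xi$. Put $\overline D=S_U-S_V$ and $\rho=\rho(U,V)$. Convexity in $\theta$ gives $\overline D\ge D$. Averaging \eqref{eq:mono} over the pairs $(U_{\theta_t},V)$ gives
\[
\int\overline D\dd\mu_V+\tfrac14\rho\le\mathcal E(\theta),
\]
which proves (i). Under the hypotheses of (ii), we obtain
\begin{equation}\label{eq:two}
\overline D\ge0,\qquad\int\overline D\dd\mu_V\le\Delta,\qquad\rho\le4\Delta ,
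\end{equation}
and it suffices to bound $\max\overline D$.

\paragraph{Step 3: local polynomial approximation.} Let $Z=U-V$ and $Y=V^{1/4}$. For $\tau\ge0$, the function $\psi_\tau'$ is $s(s-1)(u\vee v)^{s-2}$-Lipschitz between $u$ and $v$. Taylor's formula thus gives
\[
\Big|\overline D(r^4)-s\,\EE\big[(V-r^4)_+^{s-1}Z\big]\Big|\le\tfrac12s^2\rho,\qquad r\in[0,1].
\]
Let $J\subset[0,1]$ be a closed interval of length $\ell$, and let $r\in J$. We split the expectation according to the position of $Y$. The event $Y<\min J$ contributes zero. The event $Y>\max J$ contributes
\[
\pi_J(r)=s\,\EE\big[(V-r^4)^{s-1}Z;\ Y>\max J\big],
\]
a polynomial in $r$ of degree at most $4(s-1)$. On the event $Y\in J$ we have $V\le1$ and $(V-r^4)_+\le4Y^3\ell$, so
\[
(V-r^4)_+^{s-1}\le(4\ell)^{s-1}V^{3(s-1)/4}\le(4\ell)^{s-1}\,V^{(s-2)/2}\,V^{s/4}.
\]
Cauchy--Schwarz and $\EE[V^{s-2}Z^2]\le\rho$ now give
\begin{equation}\label{eq:local}
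e_J:=\max_{r\in J}\big|\overline D(r^4)-\pi_J(r)\big|\le\tfrac12s^2\rho+s(4\ell)^{s-1}\sqrt{\rho\;\EE[V^{s/2};Y\in J]} .
\end{equation}

\paragraph{Step 4: choosing the interval.} Fix $r_*\in[0,1]$ and a closed interval $I\subset[0,1]$ of length $h$ that contains it. Let $w=h+\EE[V^{s/2};Y\in I]$. The variable $|\chi|$ is uniform on $[0,1]$. For each $y\in I$, the variable $y+h\chi$ has density $1/(2h)$ throughout $I$. Since $\overline D\ge0$ and $\gamma\le\frac12$, the definition of $Q$ gives
\[
\Delta\ge\int\overline D\dd\mu_V\ge\Big(\frac14+\gamma\,\frac{w-h}{2h}\Big)\int_I\overline D(r^4)\dd r\ge\frac{\gamma w}{2h}\int_I\overline D(r^4)\dd r .
\]
Choose a closed interval $J\subset I$ that contains $r_*$ and has length $\ell=h^2/w\le h$. Then
\[
\frac1\ell\int_J\overline D(r^4)\dd r\le\frac{2\Delta}{\gamma h}.
\]
Because $s\ge2$ and $w\ge h$, we have $\ell^{s-1}\sqrt w=h^{2s-2}w^{3/2-s}\le h^{s-1/2}$. So \eqref{eq:two} and \eqref{eq:local} give
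\[
e_J\le2s^2\Delta+2s\,4^{s-1}h^{s-1/2}\sqrt\Delta .
\]
All norms on the polynomials of degree at most $4(s-1)$ are equivalent. Rescaling $J$ to $[0,1]$, we get $\max_J|\pi_J|\le\frac{B_s}\ell\int_J|\pi_J|$ with a constant $B_s$ that depends only on $s$. Therefore
\[
\overline D(r_*^4)\le e_J+B_s\Big(\frac{2\Delta}{\gamma h}+e_J\Big).
\]
For $h=\Delta^{1/(2s+1)}$, both $\Delta/h$ and $h^{s-1/2}\sqrt\Delta$ equal $\Delta^{2s/(2s+1)}$, and $\Delta$ is no larger. Since $1/\gamma=4s^3\sqrt{1+s!\,C}$ and $r_*$ was arbitrary, this proves (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The construction has two parts. A block of hidden signs leaves every learner with a slack of order $n^{-1/2}$, by the usual no-free-lunch argument \citep[Chapter 5]{ssbd}. The following lemma lets a competitor amplify that slack, whichever model the learner picks.

\begin{lemma}\label{lem:amp}
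There are $c_1,c_2>0$ and $m_0$, depending only on $s$, such that the following holds for every integer $m\ge m_0$. There are random variables $W_y\in[0,\frac12]$ on a finite probability space, indexed by $y\in[0,1]^m$, that are affine in $y$ and satisfy $\|\nabla_yW_y\|_2\le m^{-1/2}$. Moreover, for every $y\in[0,1]^m$ there is $y'\in[0,1]^m$ with
\[
\min_{[0,1]}\,(S_{W_y}-S_{W_{y'}})\ge-c_2m^{-2s-1},\qquad\max_{[0,1]}\,(S_{W_y}-S_{W_{y'}})\ge c_1m^{-2s}.
\]
\end{lemma}

All constants below depend only on $s$.

\paragraph{Step 1: the problem.} Set
\[
N=4n,\qquad r=N^{-1/2},\qquad\bar\beta=s!\,(\beta\vee r),\qquad z_0=\frac r{32\bar\beta}\le\frac1{32}.
\]
Let $\Delta=r/4$ for part (a) and $\Delta=4^{-s}z_0$ for part (b). Let $m$ be the least integer with $m\ge m_0$ and $c_2m^{-2s-1}\le\Delta$. Since $\Delta\le1$, we have $m\le c_3\Delta^{-1/(2s+1)}$ for a constant $c_3$.

The parameter is $\theta=(y/\sqrt m,v,z)$, with $y\in[0,1]^m$, $v\in[-r,r]^N$ and $z\in[0,1]$. We take $\theta_0=0$. The distributions are indexed by $\sigma\in\{\pm1\}^N$. A sample $\xi$ consists of three independent draws, namely a uniform branch in $\{1,2,3\}$, a point of the probability space of Lemma~\ref{lem:amp}, and a uniform index $j\in\{1,\dots,N\}$, together with the sign $\sigma_j$. Define $x_\theta=b-u_\theta$, where
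\[
u_\theta(\xi)=\begin{cases}W_y&\text{on branch 1},\\ 1-z/4&\text{on branch 2},\\ 3-\sigma_jv_j+8\bar\beta z&\text{on branch 3}.\end{cases}
\]
This map is affine in $\theta$, with $0\le u_\theta\le4+8s!$ and $\|\nabla_\theta u_\theta\|_2\le1+8s!$. The diameter of $\Theta$ is $\sqrt6$. So Assumption~\ref{ass} holds with constants that depend only on $k$. We write $3S_\theta=S^{(1)}_\theta+S^{(2)}_\theta+S^{(3)}_\theta$, where $S_\theta^{(i)}(\tau)$ is the conditional mean of $\psi_\tau(U_\theta)$ on branch $i$.

\paragraph{Step 2: every learner leaves slack.} Let the output $\htheta$ have components $(\widehat y,\widehat v,\widehat z)$, and draw $\sigma$ uniformly. Condition on the sample and on the learner's randomness. At least $3n$ signs are unobserved, and these are independent and uniform. Each of them has $\sigma_j\widehat v_j\le0$ with probability at least $\frac12$. By Hoeffding's inequality, at least $n=N/4$ of them do so, except with probability at most $\exp(-2(n/2)^2/(3n))=e^{-n/6}$. Hence there is a fixed $\sigma$ under which
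\[
\frac1N\sum_{j=1}^N\sigma_j\widehat v_j\le\frac{3r}4
\]
with probability at least $1-e^{-n/6}$. We work on this event. Since $\psi_\tau$ is convex and nondecreasing, Jensen's inequality gives
\begin{equation}\label{eq:slack}
S^{(3)}_{\htheta}(\tau)\ge\psi_\tau(u_\star)\quad\text{for all }\tau\in[0,1],\qquad u_\star:=3-\frac{3r}4+8\bar\beta\widehat z .
\end{equation}

\paragraph{Step 3: the competitor.} Let $y'$ be the point that Lemma~\ref{lem:amp} assigns to $\widehat y$. For any $\theta$ with $y$-component $y'$, the difference $S^{(1)}_{\htheta}-S^{(1)}_\theta$ is at least $-\Delta$ on $[0,1]$, vanishes on $[\frac12,1]$, and is at least $c_1m^{-2s}$ somewhere. It therefore suffices to choose the other components of $\theta$ so that
\begin{equation}\label{eq:pay}
\big(S^{(2)}_{\htheta}+S^{(3)}_{\htheta}\big)-\big(S^{(2)}_\theta+S^{(3)}_\theta\big)\ge\Delta\,\mathbf 1_{[0,1/2]}\quad\text{on }[0,1].
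\end{equation}
Indeed, $\theta$ then dominates $\htheta$, and
\begin{equation}\label{eq:gaplower}
\Gap_k(\htheta)\ge\frac{c_1m^{-2s}}{3\,s!}\ge c_4\Delta^{2s/(2s+1)}.
\end{equation}

For (a), take $v=r\sigma$ and $z=\widehat z$. Branch 2 is unchanged. On branch 3 the shortfall is the constant $u_\star-r/4\ge2$. Since $\psi_\tau$ has slope at least $1$ on $[2,\infty)$, \eqref{eq:slack} shows that this branch gains at least $r/4=\Delta$ at every $\tau$. Thus \eqref{eq:pay} holds, and \eqref{eq:gaplower} with $\Delta=1/(8\sqrt n)$ proves (a).

For (b), suppose first that $\widehat z>\frac12$. Then $u_\star>3+3\bar\beta$. Only branch 3 contributes at $\tau=1$, so
\[
S_{\htheta}(1)-S_{\theta_0}(1)>\tfrac13\big[(2+3\bar\beta)^s-2^s\big]\ge\bar\beta\ge s!\,\beta .
\]
This gives $\Omega_k(X_{\htheta},X_{\theta_0})>\beta$.

Suppose instead that $\widehat z\le\frac12$. Take $v=r\sigma$ and $z=\widehat z+z_0\le1$. On branch 3 the shortfall is exactly $u_\star$, so by \eqref{eq:slack} this branch loses nothing. On branch 2 the shortfall falls by $z_0/4$ and stays at least $\frac34$. This branch therefore loses nothing, and it gains at least $4^{1-s}z_0/4=\Delta$ for $\tau\le\frac12$. Thus \eqref{eq:pay} holds. Finally,
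\[
z_0=\frac1{32\,s!\,\max\{1,2\beta\sqrt n\}}\ge\frac1{64\,s!\,\sqrt{1+n\beta^2}},
\]
so \eqref{eq:gaplower} proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:amp}}

We design $W_y$ so that raising $y_j$ adds a bump of height about $m^{-2s}$ to $S_{W_y}$ in the $j$th of $m$ bins, and lowers $S_{W_y}$ by about $m^{-2s-1}$ in all bins.

\paragraph{Step 1: construction.} Let
\[
\ell=\frac1{4(s+2)m},\qquad p=\frac1{2(s+1)m},\qquad\zeta=\kappa m^{-s},\qquad e_i=(-1)^{s-i}\binom si\quad(0\le i\le s),
\]
and put
\[
A=s!\,p\,\zeta\,\ell^{s-1},\qquad E=s^24^sp\,\zeta^2,\qquad\nu=8^sA/m .
\]
Up to factors that depend only on $s$, the quantity $A$ equals $\kappa m^{-2s}$ and $E$ equals $\kappa^2m^{-2s-1}$. We can therefore fix $\kappa=\kappa(s)>0$ so small that, for all $m\ge1$,
\begin{equation}\label{eq:kappa}
2^s\zeta\le\ell/4,\qquad m\nu\le1/8,\qquad mE\le A/(4s).
\end{equation}
Set $m_0=4s\,8^s$, so that $\nu\le A/(4s)$ for $m\ge m_0$.

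For $1\le j\le m$, let $I_j=[\frac{j-1}{4m},\frac j{4m})$ and $t_j=\frac{j-1}{4m}+\ell$. Define
\[
W_y=\begin{cases}t_j+i\ell+\zeta e_iy_j&\text{with probability $p$, for each $1\le j\le m$ and $0\le i\le s$},\\[2pt] \frac12-\nu\sum_jy_j&\text{with probability }\frac12 .\end{cases}
\]
By \eqref{eq:kappa}, the atoms with index $j$ lie in $I_j$, the last atom lies in $[\frac38,\frac12]$, and $\|\nabla_yW_y\|_2\le m^{-1/2}$. Write $S_{W_y}=T_0+\sum_{j=1}^mT_j$, where
\[
T_0(\tau)=\tfrac12\Big(\tfrac12-\nu\sum_jy_j-\tau\Big)_+^s,\qquad T_j(\tau)=p\sum_{i=0}^s(t_j+i\ell+\zeta e_iy_j-\tau)_+^s .
\]

\paragraph{Step 2: derivatives.} Let $\partial_j$ denote the derivative in $y_j$. For $s=1$ the functions are piecewise affine in $y$, and we ignore the finitely many kinks on the segments used below. For $\tau\in[0,1]$, direct differentiation gives
\begin{equation}\label{eq:T0}
-\nu\le\partial_jT_0(\tau)\le0,\qquad\text{and}\qquad\partial_jT_0(\tau)\le-\tfrac\nu2\,8^{1-s}=-\frac{4A}m\quad\text{if }\tau\le\tfrac14 .
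\end{equation}
We claim that also
\begin{equation}\label{eq:Tj}
-E\le\partial_jT_j(\tau)\le A\,\mathbf 1\{\tau\in I_j\}+E,\qquad\partial_jT_j(t_j+s\ell/2)\ge A/s-E .
\end{equation}
For $s=1$ this follows from $\partial_jT_j(\tau)=A\,\mathbf 1\{t_j-\zeta y_j\le\tau<t_j+\ell+\zeta y_j\}$.

For $s\ge2$, let $B$ be the density of a sum of $s$ independent uniform variables on $[0,1]$. It is supported on $[0,s]$ and bounded by $1$. It is symmetric and unimodal, so $B(s/2)\ge1/s$. The Irwin--Hall formula, applied at $s-x$, reads $(s-1)!\,B(x)=\sum_ie_i(i-x)_+^{s-1}$. Now
\[
\partial_jT_j(\tau)=sp\zeta\sum_{i=0}^se_i\,(t_j+i\ell+\zeta e_iy_j-\tau)_+^{s-1}.
\]
At $y_j=0$ this equals $A\,B((\tau-t_j)/\ell)$. The map $u\mapsto(u-\tau)_+^{s-1}$ is $(s-1)$-Lipschitz on $[0,1]$. So for any $y_j\in[0,1]$, the derivative differs from its value at $y_j=0$ by at most $s(s-1)p\zeta^2\sum_ie_i^2\le E$. This proves \eqref{eq:Tj}.

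\paragraph{Step 3: the improving point.} Suppose first that $y_j\le\frac12$ for all $j$. Let $y'$ be obtained by raising every coordinate by $\frac12$. For $\tau\le\frac14$, the bounds \eqref{eq:T0} and \eqref{eq:Tj} and the disjointness of the $I_j$ give
\[
\sum_j\partial_jS_{W_y}(\tau)\le A+mE-4A\le-2A
\]
along the whole segment from $y$ to $y'$. Hence $S_{W_y}(\tau)-S_{W_{y'}}(\tau)\ge A$. For $\tau>\frac14$ only $T_0$ can be nonzero, so the difference is nonnegative.

Suppose next that $y_j>\frac12$ for some $j$. Let $y'$ be obtained by lowering that coordinate by $\frac12$. By \eqref{eq:T0} and \eqref{eq:Tj}, we have $S_{W_y}-S_{W_{y'}}\ge-(E+\nu)/2$ on $[0,1]$. At $\tau=t_j+s\ell/2$, the difference is at least
\[
\tfrac12\big(A/s-E-\nu\big)\ge\frac A{4s}.
\]

In both cases the minimum is at least $-(E+\nu)/2$ and the maximum is at least $A/(4s)$. These have the forms $-c_2m^{-2s-1}$ and $c_1m^{-2s}$, which proves the lemma. \qed

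\end{document}
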